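\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[inline]{enumitem}
\usepackage{cite}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgc}{sc}

\begin{document}
\title{A Sharp Bound on the Number of Dividend Bands with Transaction Costs under
Exponential Parisian Ruin for Refracted L\'evy Models with Completely Monotone Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dividend payments with a fixed transaction cost when the surplus is a
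spectrally negative L\'evy process whose drift is reduced at $n\geq1$ non-negative
levels. Ruin is caused by an ultimate bankruptcy barrier or by an exponential Parisian
clock, whose rate is a non-increasing step function of the surplus with $r\geq0$ steps.
For a positive discount rate and a completely monotone L\'evy density, with or without a
Gaussian part, we construct the value function from scale functions and prove that a
strategy with at most $n+r+1$ payment bands is optimal. Nothing is assumed about the
shape of the scale function. The bound is attained for every $n$ and $r$. In the model of
Gao, Lv and He, where $n=r=1$, three bands therefore suffice for completely monotone
densities, and three can be necessary. Complete monotonicity cannot be relaxed to
log-convexity: for log-convex densities the number of bands required is unbounded, even
when $n=r=1$.

\noindent{\bf MR(2010) Subject Classification:} 60G51, 93E20, 91B30
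\end{abstract}

\section{Introduction}

Spectrally negative L\'evy processes are a standard description of the surplus of an
insurer. To let the net income depend on the current capital, Kyprianou and Loeffen
\cite{KL} introduced refracted L\'evy processes, in which part of the drift is removed
above a given level. Czarna, P\'erez, Rolski and Yamazaki \cite{CPRY} allowed several
levels. The notion of ruin has been relaxed as well. Landriault, Renaud and Zhou
\cite{LRZ} grant a random grace period to a company in deficit, Czarna and Renaud
\cite{CR} combine a Parisian delay with an ultimate bankruptcy level, and Li and
Palmowski \cite{LP} treat a bankruptcy rate that depends on the surplus.

When every dividend payment has a fixed cost, the natural candidate is a $(c_1,c_2)$
policy, which brings the surplus down to $c_1$ each time it reaches $c_2$. Without
refraction, Loeffen \cite{L09a} proved that such a policy is optimal under classical ruin
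if the L\'evy density is log-convex. Renaud \cite{R24} and Mata \cite{Mata} proved this
for log-convex L\'evy tails, under exponential Parisian ruin and under a level-dependent
bankruptcy rate respectively. For general jumps several payment bands may be needed.
Avram, Palmowski and Pistorius \cite{APP} construct them recursively in the unrefracted
model. For diffusions, see Bai and Paulsen \cite{BP} on two-level strategies, and Wang,
Xu, Yamazaki, Yan and Zhou \cite{WXYYZ} and Wang, Xu and Yan \cite{WXY} on coefficients
that switch at a threshold.

For refracted L\'evy processes, the problem was studied by Czarna and Kaszubowski
\cite{CK} with a deterministic delay, and by Gao, Lv and He \cite{GLH} with an
exponential delay and an ultimate barrier. The main result of the latter paper
\cite[Theorem 4.6]{GLH} is conditional. Under smoothness assumptions, a best
$(c_1,c_2)$ policy is optimal provided that the derivative of the Parisian refracted scale
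function is non-decreasing beyond its upper level. That theorem does not describe the
optimal strategy when this condition fails. We solve the problem without the condition,
and in a larger model, for all completely monotone L\'evy densities.

We now describe the model. Let $X$ be a spectrally negative L\'evy process with
non-monotone paths and Laplace exponent
\[
\psi(\lambda)=\gamma\lambda+\tfrac12\sigma^2\lambda^2
+\int_0^\infty\big(e^{-\lambda z}-1+\lambda z\one\{z<1\}\big)\nu(\dd z),
\qquad \nu(\dd z)=\varrho(z)\,\dd z .
\]
We write $E_x$ for the expectation given $X_0=x$, and BV and UBV for paths of bounded
and unbounded variation. In the BV case the drift is $\mu=\gamma+\int_0^1z\nu(\dd z)$.
Fix $q,\beta,l>0$, integers $n\geq1$ and $r\geq0$, and levels
\[
-l=\zeta_0<\zeta_1<\dots<\zeta_r\leq0\leq b_1<\dots<b_n .
\]
The refraction rate and the Parisian rate are
\[
\Delta(x)=\sum_{i=1}^n\delta_i\one\{x\geq b_i\},\qquad
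\omega(x)=\sum_{i=1}^r m_i\one\{x<\zeta_i\},\qquad \delta_i,m_i\geq0,
\]
where $\sum_i\delta_i<\mu$ in the BV case. An admissible strategy $\pi$ consists of
stopping times $0\leq\tau_1<\tau_2<\cdots$, possibly infinite from some index on, and
amounts $\xi_i>\beta$ known at time $\tau_i$, such that the controlled surplus
\[
U_t=X_t-\int_0^t\Delta(U_s)\,\dd s-\sum_{\tau_i\leq t}\xi_i
\]
satisfies $U_{\tau_i}\geq0$ whenever $\tau_i<\infty$. Between payments this equation has a
unique strong solution, which spends zero time at the levels $b_i$ \cite{KL,CPRY}. Put
$\kappa=\inf\{t\geq0:U_t<-l\}$ and $A_t=\int_0^t(q+\omega(U_s))\,\dd s$. The impulse
control problem is
\begin{equation}\label{problem}
V_*(x)=\sup_\pi V_\pi(x),\qquad
V_\pi(x)=E_x\Big[\sum_{\tau_i<\kappa}e^{-A_{\tau_i}}(\xi_i-\beta)\Big],\qquad x\geq-l .
\end{equation}
A strategy is optimal if it attains the supremum for every $x$. For $n=r=1$ and
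$\zeta_1=0$, this is the problem of \cite{GLH} in the form given by their Proposition 1.1.

A \emph{strategy with $N$ bands} is specified by levels
$0<d_1\leq a_2<d_2\leq\dots\leq a_N<d_N$, the payment set
\[
S=[d_1,a_2]\cup\dots\cup[d_{N-1},a_N]\cup[d_N,\infty),
\]
and targets $c_j\in[0,d_j-\beta)\setminus S$. Nothing is paid outside $S$. As soon as the
surplus is in the $j$-th interval of $S$, it is reduced to $c_j$. The strategies with one
band are the two-level policies discussed above.

Our main result, Theorem \ref{main}, is proved under the assumption
\begin{equation}\tag{CM}\label{CM}
\varrho\ \text{is completely monotone on }(0,\infty).
\end{equation}
This covers Brownian motion, mixtures of exponential claims, and gamma, stable and
tempered stable jumps, with any $\sigma\geq0$. The theorem gives $V_*$ by a finite
recursion and shows that \emph{a strategy with at most $n+r+1$ bands is optimal}. The
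bound is attained for all $n\geq1$ and $r\geq0$ (Theorem \ref{sharp}). In particular, the
exact bound under \eqref{CM} for the model of \cite{GLH} is three. In the same model
there is no bound at all for log-convex densities (Theorem \ref{logconvex}), in contrast
with the unrefracted results quoted above. Our examples also show that the unconditional
optimality statements in \cite[Lemma 4.5 and Theorem 5.5]{GLH} do not hold as stated
(Remark \ref{expo}). They do not contradict the conditional Theorem 4.6 there.

Building the value function one band at a time is a known idea \cite{APP}. The new point
is the bound on the number of steps. We obtain it by counting the turning points of the
derivative of the candidate value function. At most half of them can lie where the
equation has constant coefficients and no Parisian killing, and the others can be
located.

Section \ref{sec2} collects the facts on scale functions that we need, and Section
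\ref{sec3} contains the verification lemma. In Section \ref{sec4} we construct the
strategy, bound the number of its bands and prove its optimality. Section \ref{sec5}
gives the examples. Two routine proofs are deferred to the appendix.

\section{Preliminaries}\label{sec2}

Derivatives are right derivatives, and $f(\dd y)$ is the Stieltjes measure of $f$. A
property holds \emph{just after} $a$ if it holds on some interval $(a,a+\eta)$, and
\emph{just before} $a$ is understood in the same way. We put
\[
k(z)=q+\nu(z,\infty),\quad z>0,\qquad k(0)=k(0+)\in(0,\infty].
\]

\subsection{Scale functions}

The $q$-scale function $W$ of $X$ vanishes on $(-\infty,0)$, is continuous on
$[0,\infty)$ and has Laplace transform $1/(\psi-q)$. Since $\nu$ has no atoms,
$W\in C^1(0,\infty)$ with $W'>0$. Also $W(0)=1/\mu$ in the BV case and $W(0)=0$
otherwise; see \cite{KKR}. Under \eqref{CM}, Loeffen \cite{L09b} proved that
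\begin{equation}\label{spec}
W(x)=K_0e^{\Phi x}-\int_{[0,\infty)}e^{-tx}\rho(\dd t),\qquad x>0,
\end{equation}
where $\Phi>0$ solves $\psi(\Phi)=q$, $K_0=1/\psi'(\Phi)$ and $\rho$ is a finite positive
measure. In that case $W'$ is strictly convex and tends to infinity.

The generator
\[
\cA f(x)=\gamma f'(x)+\tfrac12\sigma^2f''(x)
+\int_0^\infty\big(f(x-z)-f(x)+zf'(x)\one\{z<1\}\big)\nu(\dd z)
\]
is convolution with a distribution supported in $[0,\infty)$ whose Laplace transform is
$\psi$. Hence, for distributions $f$ and $\Gamma$ that vanish near $-\infty$,
\begin{equation}\label{inv}
(\cA-q)f=\Gamma\quad\Longleftrightarrow\quad f=W*\Gamma ,
\end{equation}
and the restrictions of $f$ and $\Gamma$ to any half-line $(-\infty,x)$ determine each
other.

As in \cite{LP}, let $g$ be the locally bounded solution, vanishing below $-l$, of
$g=W(\cdot+l)+W*(\omega g)$. It is non-negative, and for $x>-l$,
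\[
g'(x)=W'(x+l)+W(0)\omega(x)g(x)+\int_{-l}^xW'(x-y)\omega(y)g(y)\,\dd y .
\]
We call $f:\mathbb R\to\mathbb R$ \emph{regular} if $f=Cg$ on $(-\infty,0]$ for some
$C\geq0$, if on $[0,\infty)$ it is an indefinite integral of a c\`adl\`ag function, and if
\begin{equation}\label{reg}
(\cA-q)f=C\boldsymbol\delta_{-l}+\omega f+\Delta f'+G
\end{equation}
in the sense of distributions. Here $\boldsymbol\delta_{-l}$ is a unit point mass and $G$
is a c\`adl\`ag function that vanishes on $(-\infty,0)$. We then write $\cL f=G$. On open
subsets of $(-l,\infty)$ where $f$ is smooth, $\cL f=\cA f-\Delta f'-(q+\omega)f$ in the
classical sense. The next lemma rests on a Volterra equation of the kind used in
\cite{CPRY}, and is proved in Appendix \ref{A1}.

\begin{lemma}\label{volterra}
For each $C$ and $G$ as above there is exactly one regular $f$ satisfying \eqref{reg}. It
has the form $f=C\vartheta+\cR G$, where $\vartheta$ is a fixed function and $\cR$ is a
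linear operator. Moreover:
\begin{enumerate}[label=(\roman*)]
\item $(1-W(0)\Delta)f'-W(0)G$ is continuous on $[0,\infty)$, and in the UBV case $f'$ is
continuous on $(-l,\infty)$.
\item If $G=0$ on $(-\infty,a)$, then $\cR G=0$ on $(-\infty,a]$. If also $G\geq0$ on
$(a,a')$, then $(\cR G)'\geq0$ on $[a,a')$. The last inequality is strict on $(a,a')$ if
$G>0$ there.
\item For every $x$ there is $K_x<\infty$ such that
$\int_0^x|(\cR G)'|\leq K_x\int_0^x|G|$ for all $G$.
\item $\vartheta'(x)\geq W'(x+l)$ for $x>-l$. If $g'$ is non-decreasing on $[0,\infty)$,
so is $\vartheta'$.
\end{enumerate}
\end{lemma}

Since $\cL g=-\Delta g'$, we have $\vartheta=g+\cR(\Delta g')$. If $n=1$ and $G$ vanishes
below $b_1$, then $\cR G=\mathbb W*G$, where $\mathbb W$ is the $q$-scale function of
$X_t-\delta_1t$. So in the model of \cite{GLH}, $\vartheta$ is their Parisian refracted
scale function $\vartheta^{(q+m,q)}(\cdot,-l)$.

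\subsection{Descartes' rule}

We use the classical rule of signs for Laplace transforms; see \cite{Karlin}. Let $\chi$
be a non-zero signed measure on $\mathbb R$ with finitely many changes of sign, and
suppose that $\int e^{-tx}\chi(\dd t)$ converges absolutely for $x>s$. Then the number of
zeros of this function in $(s,\infty)$, counted with multiplicity, is at most the number
of sign changes of $\chi$.

\section{Conditions for an impulse control to be optimal}\label{sec3}

This section does not use \eqref{CM}. For a regular function $f$ define the \emph{slack}
\[
\mathsf s_f(x)=\beta+f(x)-x-\max_{0\leq y\leq x}\big(f(y)-y\big),\qquad x\geq0 .
\]
We call $f$ \emph{feasible} if $\mathsf s_f\geq0$, that is, if $f(x)-f(y)\geq x-y-\beta$
for all $x\geq y\geq0$. The zeros of $\mathsf s_f$ are the \emph{contact points} of $f$.
The slack is continuous, it equals $\beta$ at $0$, and it is non-decreasing on every
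interval where $f'\geq1$.

The following form of Dynkin's formula is proved in Appendix \ref{A2}.

\begin{lemma}\label{dynkin}
Let $f$ be regular, let $\pi$ be admissible, let $x\geq-l$ and $M>|x|$, and put
$\tau=\kappa\wedge M\wedge\inf\{t:X_t>M\}$. Then
\[
f(x)=E_x\Big[e^{-A_\tau}f(U_\tau)-\int_0^\tau e^{-A_t}\cL f(U_t)\,\dd t
+\sum_{\tau_i\leq\tau}e^{-A_{\tau_i}}\big(f(U_{\tau_i}+\xi_i)-f(U_{\tau_i})\big)\Big].
\]
\end{lemma}

\begin{lemma}[Verification lemma]\label{verif}
Let $f\geq0$ be regular and feasible, with $\cL f$ bounded above. For every admissible
$\pi$ and $x\geq-l$,
\begin{equation}\label{ver}
V_\pi(x)\leq f(x)+E_x\int_0^\kappa e^{-A_t}\cL f(U_t)\,\dd t .
\end{equation}
Equality holds if $U$ is bounded above by a constant and every payment satisfies
$f(U_{\tau_i}+\xi_i)-f(U_{\tau_i})=\xi_i-\beta$.
\end{lemma}

\begin{proof}
In Lemma \ref{dynkin} the first term is non-negative, and each increment in the sum is at
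least $\xi_i-\beta$. Let $M\to\infty$. Monotone convergence, applied to the sum and to the
positive and negative parts of $\cL f$, gives \eqref{ver}.

On $\{\kappa<\infty\}$ we have $f(U_\kappa)=0$. Indeed, $f(-l)=0$ in the UBV case. In the
BV case $-l$ is irregular for $(-\infty,-l)$, so that $U_\kappa<-l$. If $U$ is bounded
above, then $E_x[e^{-A_\tau}f(U_\tau)]\to0$ by bounded convergence, because $q>0$. This
proves the case of equality.
\end{proof}

\section{Optimal band strategy}\label{sec4}

Throughout this section we assume \eqref{CM}.

\subsection{Construction of the candidate value function}

Let $h$ be regular with constant $C$. Suppose that $\cL h=0$ on an interval
$[s,s')\subset[-l,\infty)$ on which $\Delta$ and $\omega$ are constant. By \eqref{reg}, the
distribution $\cA h-\Delta(s)h(\dd y)-(q+\omega(s))h$ agrees on $(-\infty,s')$ with the
following finite signed measure on $[-l,s]$:
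\begin{equation}\label{Gamma}
\Gamma(\dd y)=C\boldsymbol\delta_{-l}(\dd y)
+\big[(\omega(y)-\omega(s))h(y)+\cL h(y)\big]\dd y+(\Delta(y)-\Delta(s))h(\dd y).
\end{equation}
Let $W_s$ be the $(q+\omega(s))$-scale function of $X_t-\Delta(s)t$. By \eqref{inv}, $h$
coincides on $(-\infty,s')$ with $\tilde h=W_s*\Gamma$. With $K_0$, $\Phi$ and $\rho$
taken from \eqref{spec} for $W_s$, and with $\hat\Gamma(t)=\int e^{ty}\Gamma(\dd y)$,
\begin{equation}\label{rep}
\tilde h(x)=K_0\hat\Gamma(-\Phi)e^{\Phi x}
-\int_{[0,\infty)}e^{-tx}\hat\Gamma(t)\rho(\dd t),\qquad x>s .
\end{equation}
So $\tilde h$ is analytic on $(s,\infty)$. On $[s+1,\infty)$, the integral in \eqref{rep}
and its derivative are bounded by a constant times the total variation of $\Gamma$. A
similar use of \eqref{spec} for refracted processes appears in Kyprianou, Loeffen and
P\'erez \cite{KLP}.

\begin{lemma}\label{harm}
Let $h$ be regular with $C>0$, $\cL h\leq0$, and $\cL h=0$ on $[a,\infty)$. Suppose that
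either $a=-l$, or $a>0$ and $h'>0$ on $(-l,a]$. Then:
\begin{enumerate}[label=(\roman*)]
\item $h'>0$ on $(-l,\infty)$, and $h'$ is strictly convex on each $(\zeta_{i-1},\zeta_i)$.
\item $h''$ has finitely many zeros in each of the open intervals into which the points
$\zeta_i,b_i$ cut $(a,\infty)$.
\item If $h$ is feasible, then $\hat\Gamma(-\Phi)>0$ in \eqref{rep} for $s\geq a\vee b_n$,
and $h'(x)\to\infty$ as $x\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $a=-l$, then $h=C\vartheta$ and Lemma \ref{volterra}(iv) gives $h'>0$. Otherwise
$(1-W(0)\Delta)h'$ is continuous on $[a,\infty)$ and positive at $a$. Suppose that it has
a first zero $x$, and choose $[s,s')$ as above with $s<x\leq s'$. Then $\tilde h$ is
non-decreasing on $(-\infty,x]$, with $\tilde h(x)>0$, $\tilde h'(x)=0$ and
$\tilde h''(x)\leq0$. Thus
$\cA\tilde h(x)-\Delta(s)\tilde h'(x)-q\tilde h(x)<0$. This is impossible, since $\Gamma$
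vanishes near $x$. For $s=\zeta_{i-1}$ the measure \eqref{Gamma} is positive, so $h'$
inherits the strict convexity of $W_s'$.

(ii) Let $(s,s')$ be one of these intervals. We claim that $\Gamma$ has a single sign near
the right end of its support. If $s<0$, then $\Gamma\geq0$. If $s\geq0$, then
$\Gamma\leq0$ on $(0,s]$. On $(-l,0]$ it has a density which, by \eqref{rep}, is analytic
on each of finitely many intervals, up to and including their right ends. The claim
follows.

Consequently the entire function $\hat\Gamma$ does not vanish for large $t$, and it has
finitely many zeros in $[0,\infty)$. By Descartes' rule, $\tilde h''$ has finitely many
zeros in $(s,\infty)$ or vanishes identically. In the second case $\tilde h$ would be
affine with positive slope, which \eqref{rep} excludes.

(iii) A feasible function tends to infinity, while the integral in \eqref{rep} and its
derivative stay bounded.
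\end{proof}

We now define the recursion. Let
\begin{equation}\label{C}
C=\max_{0\leq y\leq x-\beta}\frac{x-y-\beta}{\vartheta(x)-\vartheta(y)},
\qquad h_1=C\vartheta .
\end{equation}
Since $\vartheta'>0$ and $\vartheta'\to\infty$, the ratio is continuous and tends to zero
as $x\to\infty$, uniformly in $y$. So the maximum is attained, and $h_1$ is feasible and
has a contact point. This first step is the optimisation over $(c_1,c_2)$ policies in
\cite{L09a,GLH}.

Given $h_j$, let $d_j$ be its largest contact point and set
\begin{align}
V_j(x)&=h_j(x\wedge d_j)+(x-d_j)^+, & G_j&=\cL V_j,\label{Vj}\\
h_{j,a}&=V_j-\cR\big(G_j\one_{[a,\infty)}\big), &
a_{j+1}&=\inf\{a\geq d_j: h_{j,a}\text{ is not feasible}\}.\label{aj}
\end{align}
Thus $h_{j,a}$ agrees with $V_j$ up to $a$ and solves $\cL h=0$ from there on. If
$a_{j+1}=\infty$, the recursion stops. Otherwise we put $h_{j+1}=h_{j,a_{j+1}}$.

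Let $S_j=\bigcup_{i<j}[d_i,a_{i+1}]$. The open intervals into which the points
$\zeta_i,b_i$ cut $(-l,\infty)\setminus S_j$ are called the \emph{cells} of $h_j$.

\begin{proposition}\label{recursion}
The recursion is well defined. At each stage $j$ that is reached we have
$0<d_1<a_2<d_2<\dots<a_j<d_j$, and the following hold.
\begin{enumerate}[label=(P\arabic*)]
\item $h_j$ is regular and feasible, and all points of $S_j$ are contact points.
\item $\cL h_j\leq0$, with equality outside $\bigcup_{i<j}[d_i,a_{i+1})$.
\item $h_j'>0$ on $(-l,\infty)$ and $h_j'\to\infty$. On each cell, $h_j$ is analytic and
$h_j''$ has finitely many zeros. The restriction of $h_j$ to a bounded cell extends
analytically across its right end.
\item For $i<j$, $h_j'=1$ on $[d_i,a_{i+1})$ and $h_j'>1$ just after $a_{i+1}$.
\item For $i\leq j$, $h_j'<1$ just before $d_i$. Also $h_j'(d_i-)=1$, unless $X$ is of BV
and $d_i\in\{b_1,\dots,b_n\}$.
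\end{enumerate}
Moreover, $V_j$ is regular and feasible, and $G_j\leq0$ on $(-\infty,a_{j+1})$.
\end{proposition}

\begin{proof}
For $j=1$, (P1)--(P4) follow from \eqref{C}, \eqref{rep} and Lemma \ref{harm}. Suppose
that (P1)--(P4) hold at stage $j$, that (P5) holds for $i<j$, and that $h_j$ has a contact
point beyond $a_j$, where $a_1=0$.

\emph{Step 1: the level $d_j$.} Since $h_j'\to\infty$, the slack is eventually equal to
$\beta$, so the largest contact point $d_j$ exists. Near $d_j$ the running maximum in the
slack is constant, because $\beta>0$. Hence $h_j(x)-x$ has a local minimum at $d_j$. By
(P3), $h_j'$ is strictly monotone just before $d_j$. Therefore $h_j'<1$ there, and
\begin{equation}\label{fit}
h_j'(d_j-)\leq1\leq h_j'(d_j).
\end{equation}
Together with Lemma \ref{volterra}(i), this gives (P5) for $i=j$.

\emph{Step 2: the function $G_j$.} Clearly $V_j$ is feasible, and every $x\geq d_j$ is a
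contact point of it. Near $d_j$ the function $V_j$ is Lipschitz. In the UBV case $V_j'$ is
Lipschitz there too, by (P3) and (P5). So $\cA V_j$ is a bounded function near $d_j$. It
follows that $V_j$ is regular, with $G_j=\cL h_j$ below $d_j$ and
\[
G_j(x)=\gamma-\Delta(x)-qV_j(x)
+\int_0^\infty\big(V_j(x-z)-V_j(x)+z\one\{z<1\}\big)\nu(\dd z),\qquad x\geq d_j .
\]
The integral is continuous on $[d_j,\infty)$ by dominated convergence. By Bernstein's
theorem, $\varrho(z)=\int_{(0,\infty)}e^{-tz}\rho_\nu(\dd t)$ for a positive measure
$\rho_\nu$. For $x>d_j$,
\[
(G_j+\Delta)'(x)=-q-\int e^{-tx}c(t)\rho_\nu(\dd t),\qquad
c(t)=\int_{(-\infty,d_j]}e^{ty}\big(\dd y-V_j(\dd y)\big).
\]
The function $c$ is analytic on $(0,\infty)$ and tends to $+\infty$ at $0$. By (P5) it is
positive for large $t$. So it has finitely many zeros, and by Descartes' rule so does
$(G_j+\Delta)'$. Hence $G_j$ has a constant non-zero sign just after each $a\geq d_j$.

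If this sign is positive, then $h_{j,a}'<1$ just after the contact point $a$, by Lemma
\ref{volterra}(ii). So
\begin{equation}\label{neg}
h_{j,a}\text{ is feasible}\quad\Longrightarrow\quad G_j<0\text{ just after }a .
\end{equation}
By right-continuity, $G_j\leq0$ on $[d_j,a_{j+1})$, and hence on $(-\infty,a_{j+1})$.

\emph{Step 3: the next stage.} Suppose that $a^*=a_{j+1}<\infty$. Uniqueness in Lemma
\ref{volterra} gives $h_{j,d_j}=h_j$. By part (iii) of that lemma, $h_{j,a}'$ depends
continuously on $a$ in $L^1_{\rm loc}$. Hence $h_{j+1}=h_{j,a^*}$ is feasible, and by
\eqref{neg} we have $G_j<0$ on some interval $(a^*,a^*+\eta)$. Thus $h_{j+1}'>1$ on this
interval, and Lemma \ref{harm} applies to $h_{j+1}$ with $a=a^*$.

Choose $a^{(p)}\downarrow a^*$ such that $f_p=h_{j,a^{(p)}}$ is not feasible. We have
$f_p'\geq1$ on $[d_j,a^*+\eta)$, so the slack of $f_p$ is non-negative on $[0,a^*+\eta]$.
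Apply \eqref{rep} with $s=b_n\vee(a^*+1)$. The measures \eqref{Gamma} of $f_p$ converge in
total variation to that of $h_{j+1}$. By Lemma \ref{harm}(iii), there is $x_0>a^*+\eta$
such that $f_p'\geq1$ on $[x_0,\infty)$ for all large $p$. The slack of $f_p$ is therefore
negative somewhere in $[a^*+\eta,x_0]$. By locally uniform convergence, $h_{j+1}$ has a
contact point in this interval.

Since $h_j$ has no contact point beyond $d_j$, this also shows that $a^*>d_j$. As
$h_{j+1}=V_j$ on $(-\infty,a^*]$, the induction hypothesis holds at stage $j+1$.
\end{proof}

The monotonicity condition of \cite[Theorem 4.6]{GLH} implies the hypothesis of the next
lemma. It is thus a sufficient condition for the recursion to stop at once. The
comparison in the proof is due to Loeffen \cite{L08}.

\begin{lemma}\label{oneband}
If $\vartheta'$ is non-decreasing on $[d_1,\infty)$, then $a_2=\infty$.
\end{lemma}

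\begin{proof}
Let $x>d_1$ be different from all $b_i$, and put $u=V_1-\vartheta/\vartheta'(x)$. By
\eqref{fit}, $C\vartheta'(x)\geq1$. So $u$ is non-negative and non-decreasing on
$(-\infty,x]$, with $u'(x)=0$ and $u''(x)\leq0$. Hence $G_1(x)=\cL u(x)\leq0$. By Lemma
\ref{volterra}(ii), $h_{1,a}'\geq1$ on $[d_1,\infty)$ for every $a\geq d_1$, so all the
functions $h_{1,a}$ are feasible.
\end{proof}

\subsection{The number of bands}

The bound on the number of stages rests on the following lemma. Its proof uses the
variation-diminishing property of tridiagonal systems, which is classical; see Karlin
and McGregor \cite{KM} and Schwarz \cite{Schwarz}.

\begin{lemma}\label{count}
Let $t_0\leq t_1\leq\dots\leq t_T$, and for $0\leq i<T$ let $\phi_i$ be a finite positive
measure on $[t_i,t_{i+1}]$. Let $\cI\subset\{1,\dots,T\}$. Suppose that for every
$i\in\cI$ the integrals in
\[
\Lambda_i=\sum_{p<i}(-1)^p\int k(t_i-y)\,\phi_p(\dd y)
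\]
are finite and $(-1)^i\Lambda_i>0$. Then $|\cI|\leq T/2$.
\end{lemma}

\begin{proof}
The function $k$ is completely monotone. Truncating its Bernstein measure and rounding
the exponents upwards gives finite positive sums of exponentials that are at most $k$ and
converge to $k$ on $[0,\infty)$. The strict inequalities persist by dominated
convergence. After normalising, we may therefore assume that
$k(z)=\int e^{\alpha z}\chi(\dd\alpha)$, where $\chi$ is a probability measure with
$D<\infty$ atoms.

Let $J$ be the matrix of multiplication by $\alpha$ in $L^2(\chi)$, in the basis of
orthonormal polynomials with positive leading coefficients. It is symmetric and
tridiagonal, with positive entries next to the diagonal. If $\mathbf e$ is the first
basis vector, then $k(z)$ is the first coordinate of $e^{zJ}\mathbf e$.

For $s=\pm1$ and $u\in\mathbb R^D$, let $\sgc(s,u)$ be the number of sign changes in
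$(s,u_1,\dots,u_D)$, zeros being ignored. It is lower semicontinuous in $u$. Adding to
one entry a non-negative multiple of an adjacent entry cannot increase this number.
Indeed, inserting the new value between the two entries leaves the count unchanged, and
deleting the old value cannot raise it. In particular
\begin{equation}\label{vd1}
\sgc(s,u+cs\mathbf e)\leq\sgc(s,u),\qquad c\geq0 .
\end{equation}
For small $\eta>0$, the Cholesky factor of $I+\eta J$ is bidiagonal and non-negative, with
positive diagonal. So $I+\eta J$ is a product of such additions and of positive diagonal
matrices. Letting $M\to\infty$ in $(I+zJ/M)^M$, we get
\begin{equation}\label{vd2}
\sgc(s,e^{zJ}u)\leq\sgc(s,u),\qquad z\geq0 .
\end{equation}

Define $u^0=0$ and
\[
u^{i+1}=e^{(t_{i+1}-t_i)J}u^i+(-1)^i\int e^{(t_{i+1}-y)J}\mathbf e\,\phi_i(\dd y).
\]
The first coordinate of $u^i$ is $\Lambda_i$. Put $Z_i=\sgc((-1)^i,u^i)$, so that $Z_0=0$.
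If $\phi_i$ has finite support, repeated use of \eqref{vd1} and \eqref{vd2} gives
$\sgc((-1)^i,u^{i+1})\leq Z_i$. The same holds for general $\phi_i$, by weak approximation
and lower semicontinuity.

Now reverse the leading sign. This raises the count by at most one. If $i+1\in\cI$, it
lowers the count by one, because the first coordinate of $u^{i+1}$ has sign $(-1)^{i+1}$.
Hence $0\leq Z_T\leq(T-|\cI|)-|\cI|$.
\end{proof}

\begin{proposition}\label{bound}
If stage $j$ of the recursion is reached, then $j\leq n+r+1$.
\end{proposition}

\begin{proof}
Write $h=h_j$, and let $v=h'$ on $(-l,\infty)$ and $v=0$ elsewhere.

\emph{Step 1: turns.} To remove the singularity at $-l$, take a small $\eps>0$. Let
$v_\eps=h(-l+\eps)/\eps$ on $[-l,-l+\eps)$ and $v_\eps=v$ elsewhere. By (P3) and (P4), the
measure $v_\eps(\dd y)$ consists of finitely many consecutive pieces of constant sign,
each an atom or carried by an open interval. Discard the null pieces and merge
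neighbouring pieces of equal sign into \emph{blocks}. This gives
\[
v_\eps(\dd y)=\sum_{i=0}^T(-1)^i\phi_i(\dd y),\qquad \phi_i\geq0 .
\]
The first block is positive because of the atom at $-l$, and the last is positive because
$v\to\infty$. So $T$ is even. Let $t_i$ be the left end of block $i$. For
$1\leq i\leq T$ we say that \emph{turn} $i$ is at $t_i$. It is a \emph{peak} if $i$ is odd
and a \emph{trough} if $i$ is even. At most two turns are at the same point, and if there
are two, the block between them is a single atom.

The function $v$ is strictly monotone just after $-l$. For small $\eps$, the atom at
$-l+\eps$ is positive if $h(-l)=0$ and $v$ increases there, and it is negative in all
other cases. So the pattern of blocks does not depend on $\eps$. Turns at $-l+\eps$ will
be counted as turns at $\zeta_0$.

Call turn $i$ \emph{free} if it is not at $\zeta_0$, if $t_i\geq\zeta_r$, and if either
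\begin{enumerate}[label=(\alph*)]
\item $t_i$ lies inside a cell, or
\item $t_i$ is the left end of a cell and block $i-1$ has an atom at $t_i$.
\end{enumerate}
We claim that
\begin{equation}\label{forced}
\text{at most $n$ turns in $(\zeta_r,\infty)$ are not free.}
\end{equation}
Consider first a component $[d_p,a_{p+1}]$ of $S_j$. By (P5), the last non-null piece
before its interior is positive. This piece is an interval ending at $d_p$ or, only when
$d_p$ is a refraction level, an atom at $d_p$. By (P4), the next non-null piece is
positive as well. It is an atom at $a_{p+1}$ or an interval starting there. So a turn in
$[d_p,a_{p+1}]$ is either a single turn at a refraction level $d_p$, or a turn of type (b)
at $a_{p+1}$. Every other point of $(\zeta_r,\infty)$ that is not inside a cell is a
refraction level and the left end of a cell. If there are two turns at such a point, the
second is of type (b). This proves \eqref{forced}.

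\emph{Step 2: an inequality at free turns.} Where the integral converges, put
\[
\Lambda(x)=qv(x)+\int_0^\infty\big(v(x)-v(x-z)\big)\varrho(z)\,\dd z-h(-l)\varrho(x+l).
\]
For $x>-l+\eps$, Fubini's theorem gives
\begin{equation}\label{fub}
\Lambda(x)=\int_{[-l,x]}k(x-y)\,v_\eps(\dd y)
+\int_{[-l,-l+\eps]}\varrho(x-y)\big(v_\eps(y)\,\dd y-h(\dd y)\big),
\end{equation}
provided that the first integral converges absolutely. The second integral tends to zero
with $\eps$, since the two positive measures in it have the same mass $h(-l+\eps)$. We
show that at every free turn $i$ the first integral converges absolutely and
\begin{equation}\label{weak}
(-1)^i\Lambda(t_i)\geq0 .
\end{equation}

On a cell to the right of $\zeta_r$, the function $\Delta$ is constant and $\omega=0$.
Since $h(\dd y)=h(-l)\boldsymbol\delta_{-l}(\dd y)+v(y)\,\dd y$, differentiating $\cL h=0$
on such a cell gives
\begin{equation}\label{diff}
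\cA v(x)-\Delta(x)v'(x)-qv(x)+h(-l)\varrho(x+l)=0 .
\end{equation}
In case (a) we have $v'(t_i)=0$. Absolute convergence follows from
$|v'(y)|=O(t_i-y)$ and $\int_0^1zk(z)\,\dd z<\infty$. Equation \eqref{diff} becomes
$\Lambda(t_i)=\frac12\sigma^2v''(t_i)$, which gives \eqref{weak}.

In case (b), $v$ jumps at $t=t_i$. So $X$ is of BV and $k$ is locally integrable. Write
the jump as $sw$, with $s=(-1)^{i-1}$ and $w>0$. Just after $t$ we have $sv'<0$, and
\eqref{diff} and \eqref{fub} give
\[
(\mu-\Delta(t))v'(x)=\Lambda(x)=\Lambda^-(x)+sw\,k(x-t)+\int_t^xk(x-y)v'(y)\,\dd y .
\]
Here $\Lambda^-$ collects the contributions of $y<t$ to \eqref{fub}. As $v'$ is bounded
just before $t$, $\Lambda^-$ is absolutely convergent and right-continuous at $t$.
Multiply by $s$ and average over $x\in(t,t+\eta)$. As $\eta\downarrow0$,
\[
0\geq s\Lambda^-(t)+o(1)+\big(w-|v(t+\eta)-v(t)|\big)\frac1\eta\int_0^\eta k(z)\,\dd z .
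\]
Hence $k(0)<\infty$ and $s\Lambda(t)=s\Lambda^-(t)+wk(0)\leq0$. This is \eqref{weak}.

\emph{Step 3: at most half of the turns are free.} Let $\cI$ be the set of free turns.
For $i\in\cI$, the first integral in \eqref{fub} at $x=t_i$ is the quantity $\Lambda_i$ of
Lemma \ref{count}. So $\Lambda_i\to\Lambda(t_i)$ as $\eps\to0$.

We make the inequalities strict by a perturbation. Fix $\eta>0$ with $t_i-\eta>-l$ for all
$i\in\cI$, and let $\chi_i$ be the restriction of $\phi_{i-1}$ to $[t_i-\eta,t_i]$. This
measure is non-zero and does not depend on $\eps$ when $\eps$ is small. For each
$i\in\cI$, replace $\phi_{i-1}$ by $\phi_{i-1}+w_i\chi_i$, where $|w_i|<1$. The vector
$((-1)^i\Lambda_i)_{i\in\cI}$ changes by a linear function of $(w_i)$, whose matrix is
triangular with non-zero diagonal and does not depend on $\eps$. We can therefore choose
$(w_i)$ so that every coordinate increases strictly. By \eqref{weak}, all coordinates are
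then positive for small $\eps$, and Lemma \ref{count} gives $|\cI|\leq T/2$. Since there
are exactly $T/2$ peaks, this says that
\begin{equation}\label{key}
\#\{\text{free troughs}\}\leq\#\{\text{peaks that are not free}\}.
\end{equation}

\emph{Step 4: the count.} Let $Y$ be the number of troughs in $(\zeta_r,\infty)$. Let
$\iota\in\{0,1\}$ be the number of peaks at $\zeta_r$, and $\iota'\in\{0,1\}$ the number of
free troughs at $\zeta_r$. By Lemma \ref{harm}(i), $v$ has no peak inside any
$(\zeta_{i-1},\zeta_i)$. So there are at most $r$ peaks before $\zeta_r$. From
\eqref{forced} and \eqref{key} we obtain
\begin{equation}\label{Y}
Y+\iota'\leq n+r+\iota .
\end{equation}
By (P3)--(P5), $v$ passes from below $1$ to above $1$ at least $j$ times on $(0,\infty)$.
So at least $j$ positive blocks meet $(\zeta_r,\infty)$.

If $v$ decreases just after $\zeta_r$, each of these blocks starts at a trough in
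$(\zeta_r,\infty)$. Then $j\leq Y\leq n+r+1$.

If $v$ increases just after $\zeta_r$, then $j\leq Y+1$. Suppose first that $r\geq1$. A
peak at $\zeta_r$ must then be followed by a trough at $\zeta_r$, which is of type (b).
Hence $\iota'\geq\iota$, and \eqref{Y} gives $j\leq n+r+1$. Finally, let $r=0$. Then
$g=W(\cdot+l)$, and the convex function $W'$ increases near $0$, hence everywhere. By Lemma
\ref{volterra}(iv) and Lemma \ref{oneband}, $j=1$.
\end{proof}

\subsection{Optimality of the band strategy}

We can now state the main result.

\begin{theorem}\label{main}
Assume \eqref{CM}. For all parameter values allowed in problem \eqref{problem}, the
recursion \eqref{C}--\eqref{aj} stops at a stage
\[
N\leq n+r+1 ,
\]
and $V_*=V_N$ on $[-l,\infty)$. The strategy with the $N$ bands
$[d_1,a_2],\dots,[d_{N-1},a_N],[d_N,\infty)$ and targets
\[
c_j\in\operatorname*{arg\,max}_{0\leq y\leq d_j}\big(V_N(y)-y\big),\qquad j=1,\dots,N,
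\]
is optimal. In particular, under \eqref{CM} the model of \cite{GLH} with $q>0$ always has
an optimal strategy with at most three bands.
\end{theorem}

\begin{proof}
By Proposition \ref{bound}, $a_{N+1}=\infty$ for some $N\leq n+r+1$. Let $S$ be the union
of the bands. By Proposition \ref{recursion}, $V_N$ is regular, feasible, non-negative and
strictly increasing on $[-l,\infty)$, and $\cL V_N\leq0$ with equality outside $S$. Lemma
\ref{verif} gives $V_*\leq V_N$.

The slack of $V_N$ is zero on $S$ and equals $\beta$ at $c_j$, so $c_j\notin S$. Since
$V_N(x)-x$ is constant on the $j$-th band and $d_j$ is a contact point,
\[
V_N(x)-V_N(c_j)=x-c_j-\beta\qquad\text{for $x$ in the $j$-th band.}
\]
Strict monotonicity then gives $d_j-c_j>\beta$, so the band strategy is admissible. Its
surplus process is bounded above and takes its values outside $S$, where $\cL V_N=0$. By
the case of equality in Lemma \ref{verif}, its value is $V_N$.
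\end{proof}

\section{Examples}\label{sec5}

In this section $X$ is a Cram\'er--Lundberg process with premium rate $\mu$ and claim
intensity $\lambda=\nu(0,\infty)\in(0,\infty)$. We no longer assume \eqref{CM}. With
$p=\mu-\Delta$, every regular function satisfies
\begin{equation}\label{CL}
\cL f(x)=p(x)f'(x)-\omega(x)f(x)-\int_{[-l,x]}k(x-y)f(\dd y),\qquad x>-l .
\end{equation}
All the examples come from one construction, in which the premium rate below $b_1$ is
large.

\subsection{A lower bound for the number of bands}

Fix $\nu$ and $q,l,b,B>0$. Let $\omega_0$ and $\theta$ be right-continuous non-increasing
step functions that are constant on $(-\infty,-l]$ and vanish on $[0,\infty)$. Define
\[
Q(y)=B\exp\Big(-\int_y^0\theta(u)\,\dd u\Big)\one\{y\geq-l\}
\]
and
\begin{equation}\label{F}
F(x)=\int_{[-l,0]}k(x-y)\,Q(\dd y)+\int_0^{x-b}k(z)\,\dd z,\qquad x\geq b .
\end{equation}

\begin{proposition}\label{lower}
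Suppose that $F$ is strictly decreasing just after $b$ and attains its minimum over
$[b,\infty)$ at exactly $K\geq1$ points. Let $n\geq1$. For all sufficiently large $\mu$,
with $\omega=\omega_0+\mu\theta$, there are $\beta>0$, levels $b=b_1<\dots<b_n$ and rates
$\delta_i>0$ with $\mu-\sum_i\delta_i>\min F$, such that no strategy with fewer than $n+K$
bands is optimal.
\end{proposition}

\begin{proof}
\emph{Step 1: the parameters.} Choose $b_2<\dots<b_n$ in an open interval starting at $b$
on which $F$ decreases strictly. Let $p^0=F(b_{i+1})$ on $[b_i,b_{i+1})$ and
$p^0=\min F>0$ on $[b_n,\infty)$. Then $p^0-F$ is negative except at the $K$ minimisers.
Its left limit is zero at these points and at $b_2,\dots,b_n$. List all these points as
$z_1<\dots<z_L$, where $L=n+K-1$.

Choose $c,\eta>0$ and closed intervals $I_1=[b,b+\eta],I_2,\dots,I_L$ of length $\eta$ with
\[
I_1<z_1<I_2<z_2<\dots<I_L<z_L,\qquad p^0-F\leq-2c\ \text{ on each }I_i .
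\]
Put $\bar p=F(b)$, and fix $\eps>0$ so small that $p^0+\eps\leq\bar p$ and
\begin{equation}\label{small}
2\eps\leq c,\qquad \frac{2\eps}q\leq\frac b2,\qquad
\frac{2\eps}q<c\int_0^{\eta/\bar p}e^{-(q+\lambda)t}\,\dd t .
\end{equation}
For $\mu>\bar p$, choose the rates $\delta_i>0$ so that $p=p^0+\eps$ on $[b,\infty)$.

Let $h=B\vartheta/\vartheta(0)$ and $V(x)=h(x\wedge b)+(x-b)^+$. By \eqref{CL},
\[
\omega/\mu\leq h'/h\leq(\omega+q+\lambda)/\mu\qquad\text{on }(-l,b).
\]
As $\mu\to\infty$, it follows that $h\to Q$ uniformly on $(-\infty,b]$ and $h'\to0$
uniformly on $[0,b)$. Put $\beta=b-h(b)+h(0)$. For large $\mu$ we have $b/2<\beta<b$. Also
$V(y)-y$ decreases from $B$ to $B-\beta$ on $[0,b]$ and is constant afterwards. So $V$ is
feasible.

Let $G=\cL V$. It vanishes below $b$, and for $x\geq b$,
\[
G(x)=p(x)-(q+\lambda)V(x)+\int_0^\infty V(x-z)\nu(\dd z).
\]
This converges uniformly to $p-F$ as $\mu\to\infty$. For large $\mu$, therefore,
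\begin{equation}\label{G}
G\leq2\eps,\qquad G\leq-c\ \text{ on each }I_i,\qquad G>0\ \text{ just before each }z_i .
\end{equation}

\emph{Step 2: bounds on $V_*$.} By Lemma \ref{verif}, $V$ is the value of the $(0,b)$
policy, and $V\leq V_*\leq V+2\eps/q$. By \eqref{CL}, the function $w=h'-1$ satisfies
\[
p(x)w(x)=-G(x)+\int_b^xk(x-y)w(y)\,\dd y,\qquad x\geq b .
\]
Suppose that $x_0=\inf\{x\geq b:w(x)<0\}$ is finite. Then $w\geq c/\bar p$ on
$I_1\cap[b,x_0]$. Since $k\geq q$, \eqref{small} gives
$p(x_0)w(x_0)\geq\min\{c,\,qc\eta/\bar p-2\eps\}>0$. This contradicts the right-continuity
of $w$. Thus $h'\geq1$ on $[b,\infty)$, so $h$ is feasible and $V_*\leq h$ by Lemma
\ref{verif}. Using this bound on $[0,b]$ and the bound $V+2\eps/q$ beyond $b$, we get
\begin{equation}\label{top}
V_*(y)-y\leq B,\qquad y\geq0 .
\end{equation}

\emph{Step 3: the payment set.} Let $\pi$ be an optimal band strategy with payment set
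$S$. If $z\geq b$ lies in $S$ and has target $y$, then \eqref{top} gives
\[
V_*(z)=z-y-\beta+V_*(y)\leq z-\beta+B=V(z).
\]
On the other hand, let $G(z)>0$. Starting from $z$, wait until the first claim or a short
fixed time, whichever comes first, and then use the $(0,b)$ policy. By the case of
equality in Lemma \ref{verif}, this earns more than $V(z)$. Hence $S$ omits all points
just before each $z_i$.

Suppose that $S\cap I_i=\emptyset$, and start from the left end $x$ of $I_i$. Unless a
claim arrives, the surplus stays in $I_i$ up to time $\eta/\bar p$. By \eqref{ver},
\eqref{G} and \eqref{small},
\[
V_\pi(x)\leq V(x)+\frac{2\eps}q-c\int_0^{\eta/\bar p}e^{-(q+\lambda)t}\,\dd t<V(x),
\]
which contradicts optimality. So $S$ meets every $I_i$, has a gap just before every $z_i$,
and contains a half-line. It has at least $L+1=n+K$ components.
\end{proof}

\subsection{Mixtures of exponential claims}

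\begin{theorem}\label{sharp}
Let $n\geq1$, $r\geq0$ and $q>0$. There is a model \eqref{problem}, driven by a
Cram\'er--Lundberg process whose claim law is a mixture of $2r+1$ exponential laws, in
which the least number of bands of an optimal band strategy is exactly $n+r+1$. The model
satisfies the net profit condition $\psi'(0+)>\sum_i\delta_i$, and $\zeta_r=0$ if $r\geq1$.
In particular, three bands can be necessary in the model of \cite{GLH}.
\end{theorem}

\begin{proof}
Take $\omega_0=0$ and put $M(\alpha)=\alpha\int_{[-l,0]}e^{\alpha y}Q(\dd y)$. We first
find $l$, $B$, a function $\theta$ with $r$ steps, and $0<\alpha_1<\dots<\alpha_{2r+1}$
such that
\begin{equation}\label{alt}
(-1)^{i+1}\big(M(\alpha_i)-1\big)>0,\qquad i=1,\dots,2r+1 .
\end{equation}
For $r=0$, take $\theta=0$, $l=\alpha_1=1$ and $B=3$. For $r\geq1$, start from the
degenerate choice $l=0$, $Q=\one_{[0,\infty)}$, $\alpha_1=2$, and perform the following
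operation $r$ times.

Let $B=Q(0)$, take $\eta>0$, and let $\theta'\in(0,1/B)$ solve
$\theta'Be^{\theta'\eta}=1$. Shift $Q|_{(-\infty,0]}$ to the left by $\eta$, and continue
it by $Be^{\theta'(y+\eta)}$ on $[-\eta,0]$. For small $\eta$, the inequalities
\eqref{alt} obtained so far persist. Now $Q'<1$ on $(-\eta,0)$ and $Q'(0-)=1$. So
\[
M(\alpha)-1=\alpha\int_{(-\infty,0]}e^{\alpha y}\big(Q(\dd y)-\dd y\big)<0
\]
for large $\alpha$, and this supplies the next exponent. Multiply $Q$ by a constant so
slightly larger than one that all these inequalities persist. Then
$M(\alpha)\to Q'(0-)>1$ as $\alpha\to\infty$, which supplies one more exponent. We now have
$\theta'Q(0)>1$, so the rate chosen in the next operation is smaller than $\theta'$. Thus
the resulting function $\theta$ is non-increasing and has $r$ steps, the last one at $0$.

Choose $b>0$ so small that \eqref{alt} holds with $M_i=e^{-\alpha_ib}M(\alpha_i)$ in place
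of $M(\alpha_i)$. By Descartes' rule, a non-trivial combination of $1$ and the functions
$e^{-\alpha_is}$ has at most $2r+1$ real zeros, counted with multiplicity. Hermite
interpolation therefore gives a function
\[
f(s)=s-u_0+\sum_{i=1}^{2r+1}u_ie^{-\alpha_is}
\]
with $f=f'=0$ at $s=1,\dots,r+1$. By Rolle's theorem, $f'$ has $2r+1$ distinct zeros in
$[1,r+1]$. By Descartes' rule they are simple, there are no others, and
$(-1)^{i+1}u_i>0$ for $i\geq1$. So $f$ decreases strictly on $[0,1]$, and it attains its
minimum $0$ exactly at $1,\dots,r+1$.

Next apply the $2r+1$ operators $1+\alpha_i^{-1}\dd/\dd s$ to $f$. By Rolle's theorem, each
of them reduces the number of zeros in $[1,r+1]$, counted with multiplicity, by at most
one. Hence $s-u_0+\sum_i1/\alpha_i$ vanishes somewhere in this interval, and $u_0>0$.

Define $\lambda_i=q\alpha_iu_i/(M_i-1)>0$ and
$\nu(z,\infty)=\sum_i\lambda_ie^{-\alpha_iz}$. Then \eqref{F} reads
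\begin{align*}
F(b+s)&=q(B+s)+\sum_i\frac{\lambda_i}{\alpha_i}\big(1+(M_i-1)e^{-\alpha_is}\big)\\
&=\int_0^\infty z\,\nu(\dd z)+q(B+u_0)+qf(s).
\end{align*}
Proposition \ref{lower} applies with $K=r+1$, and $\min F>\int z\,\nu(\dd z)$ gives the net
profit condition. By Theorem \ref{main}, $n+r+1$ bands suffice.
\end{proof}

\begin{remark}\label{expo}\upshape
Let $\nu(z,\infty)=\lambda e^{-\alpha z}$, $\theta=0$ and $\omega_0=m\one_{(-\infty,0)}$,
where $q,\lambda,\alpha,m,l,b>0$ are arbitrary. Then
\[
F(b+s)=\frac\lambda\alpha+q(B+s)
+\frac\lambda\alpha\big(B\alpha e^{-\alpha(l+b)}-1\big)e^{-\alpha s}.
\]
For large $B$ this function is strictly convex, decreases at first and exceeds
$\lambda/\alpha$. By Proposition \ref{lower}, there are $\mu$, $\delta_1$ and $\beta$,
satisfying the net profit condition, for which no $(c_1,c_2)$ policy is optimal. So the
optimality assertions of \cite[Lemma 4.5 and Theorem 5.5]{GLH} need an additional
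hypothesis, even for exponential claims.
\end{remark}

\subsection{Log-convex claim densities}

\begin{theorem}\label{logconvex}
Let $K\geq1$ and $m_1\geq0$. There is a model \eqref{problem} with $n=r=1$, $\zeta_1=0$ and
Parisian rate $m_1$, driven by a Cram\'er--Lundberg process with a bounded log-convex claim
density and satisfying the net profit condition, in which no strategy with at most $K$
bands is optimal.
\end{theorem}

\begin{proof}
Take $\theta=0$, $\omega_0=m_1\one_{(-\infty,0)}$ and $l=b=1/2$. Then \eqref{F} gives
$F'(b+s)=k(s)-B\varrho(1+s)$. Put $\varpi=2(2K-1)\pi$, and for small $\eps>0$ let
\[
u(s)=1+e^{-s}+\eps\cos(\varpi s),\qquad B=(2+\eps)e,\qquad
\alpha=-\frac{u'(1/2)}{u(1/2)} .
\]
We have $u(1/2)=1+e^{-1/2}-\eps$ and $u'(1/2)=-e^{-1/2}$. Hence
$\alpha>\alpha_0:=1/(1+\sqrt e)$. Define
\[
\varrho(z)=
\begin{cases}
e^{-z}, & 0<z\leq1,\\
u(z-1)/B, & 1\leq z\leq3/2,\\
u(1/2)e^{-\alpha(z-3/2)}/B, & z\geq3/2 .
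\end{cases}
\]
The second derivative of $\log(1+e^{-s})$ is positive, so $\log u$ is convex on $[0,1/2]$
for small $\eps$. The slope of $\log\varrho$ jumps from $-1$ to $-1/(2+\eps)$ at $1$ and is
continuous at $3/2$. Thus $\varrho$ is log-convex. So is $k$, for any $q>0$, because sums
and integrals of log-convex functions are log-convex.

Moreover $\varrho(1+s)\leq e^{-1-\alpha s}$ for $s\geq0$, so
$\nu(1,\infty)\leq e^{-1}+e^{-1/2}$. We may therefore take
$q=1+e^{-1}-\nu(1,\infty)>0$. With this choice $k(s)=1+e^{-s}$ on $[0,1]$, and
\[
F(b+s)=F(b)-\frac\eps\varpi\sin(\varpi s),\qquad 0\leq s\leq1/2 .
\]
For $s\geq1/2$, log-convexity gives
$k(s)\geq k(1/2)e^{-\alpha_0(s-1/2)}>B\varrho(1+s)$, so $F'(b+s)>0$. Hence $F$ decreases just
after $b$ and has exactly $K$ minimisers. Finally, $F(b)=Bk(1)=(2+\eps)(e+1)$ and
$1/\alpha<3$, so
\[
\min F>7>\frac12+\frac{12}e>\int_0^\infty z\,\nu(\dd z).
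\]
Proposition \ref{lower} with $n=1$ completes the proof.
\end{proof}

\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma \ref{volterra}}\label{A1}

\begin{proof}
If $f=Cg$ on $(-\infty,0]$, then $\omega f=C\omega g$. By \eqref{inv}, equation
\eqref{reg} is then equivalent to $f=Cg+W*(\Delta f'+G)$. For $u=f'$ on $[0,\infty)$, this
means
\begin{equation}\label{volt}
u=Cg'+\mathcal KG+\mathcal K(\Delta u),\qquad
\mathcal KG(x)=W(0)G(x)+\int_0^xW'(x-y)G(y)\,\dd y .
\end{equation}
As $\lambda\to\infty$, $\int_{[0,\infty)}e^{-\lambda z}W(\dd z)\to W(0)$, and
$W(0)\sup\Delta<1$. So for large $\lambda$, the map $u\mapsto\mathcal K(\Delta u)$ is a
contraction on each interval $[0,x]$, both in the supremum norm and in the $L^1$ norm with
weight $e^{-\lambda y}$. It preserves c\`adl\`ag functions. The Neumann series therefore
gives the unique c\`adl\`ag solution of \eqref{volt}, its linear dependence on $(C,G)$, and
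(iii).

The integral term of $\mathcal K$ is continuous in $x$, which gives (i). The operator
$\mathcal K$ is positive, and $\mathcal KG(x)$ depends only on $G|_{[0,x]}$. Together with
$W'>0$, this gives (ii) and $\vartheta'\geq g'\geq W'(\cdot+l)$. Finally,
$u\mapsto\mathcal K(\Delta u)$ preserves the class of non-negative non-decreasing
functions, which completes (iv).
\end{proof}

\subsection{Proof of Lemma \ref{dynkin}}\label{A2}

\begin{proof}
Let $\chi$ be a smooth probability density with compact support in $(0,1)$, and write
$f_\eps(x)=\int f(x+\eps u)\chi(u)\,\dd u$. The function $f_\eps$ is smooth, and it is
bounded on $(-\infty,M]$ together with its derivatives. Up to time $\tau$ we have
$U\leq X\leq M$, and there are at most $M/\beta$ payments.

Apply It\^o's formula to $e^{-A_t}f_\eps(U_t)$, treating a simultaneous claim and payment
as two successive jumps. The stopped local martingale is square integrable. This gives
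the stated identity for $f_\eps$, with
$H_\eps=\cA f_\eps-\Delta f_\eps'-(q+\omega)f_\eps$ in place of $\cL f$.

Let $G=\cL f$. For $x\geq-l$ the mollifier does not see the point mass in \eqref{reg}, so
\[
H_\eps=G_\eps+\big[(\Delta f')_\eps-\Delta f_\eps'\big]
+\big[(\omega f)_\eps-\omega f_\eps\big]\qquad\text{on }[-l,\infty).
\]
The functions $f$, $G$, $\omega f$ and $\Delta f'$ are right-continuous and locally bounded.
So is $f'$ on $[0,\infty)$, outside which $\Delta$ vanishes. Hence, as $\eps\downarrow0$,
$H_\eps\to G$ at every point of $[-l,M]$ and $f_\eps\to f$ at every point of
$(-\infty,M]$, with uniform bounds. Bounded convergence completes the proof.
\end{proof}

\end{document}
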